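# Consensus Among Dempster–Shafer Agents with Three Opinion Leaders: Undecidability Under Bounded Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabarera, Premaratne, Murthi, and Sarkar studied agents who hold Dempster–Shafer (DS) opinions, revise them by conditional updating, and ignore neighbors beyond a bound of confidence. They gave consensus criteria for probabilistic and Dirichlet opinions, leaving general DS opinions and convergence speed open. We show that no algorithmic criterion covers general DS opinions, even on undirected networks with self-weight $1/2$ and a common bound of confidence. Fix a suitable large frame, a star of three opinion leaders and two followers, and any rational bound in $(0,4/5]$. It is then undecidable whether given rational initial opinions lead to consensus, and no computable function of the input length bounds the time taken when they do. All opinions in these examples converge. In the same model, consensus is decidable for probabilistic opinions. Without bounded confidence, the worst-case settling time of $N$ general DS opinions is exponential in $N^2$, for a fixed frame of at least four elements, a fixed small accuracy, and a fixed small lower bound on the nonzero initial masses. Throughout, a leader retains any mass on which its neighbor cannot condition.

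## I. Introduction

***Motivation.*** The designer of a fusion network wants to know whether its agents will agree, and how soon. When the agents average probability mass functions (p.m.f.s), these are questions about products of stochastic matrices. DS theoretic (DST) opinions [3] can also express partial ignorance. An opinion leader then changes over time, because its neighbors help it resolve that ignorance. Under bounded confidence, this slow refinement determines which neighbors the leader hears next. We show that this feedback can carry out an arbitrary computation.

***Previous Work.*** Wickramarathne *et al.* [2] gave sufficient conditions for consensus under the conditional update equation (CUE). Dabarera *et al.* [1] treated the CUE with bounded confidence and several leaders. Under a contraction assumption on the followers, they proved for p.m.f.s that one leader produces consensus, and that two leaders do so exactly when they agree. They stated Dirichlet counterparts and examined general DST opinions by simulation. Their conclusion asks for a general theory and for convergence rates.

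For real-vector opinions, the Euclidean Hegselmann–Krause model with a common bound converges even with stubborn agents [4]. On a fixed network, its convergence time can be unbounded over real initial data [5]. Convergence can fail with unequal bounds [6], or with stubborn agents and a non-Euclidean norm [7].

The closest computational result known to us is Chazelle's theorem that influence systems are Turing-complete [8]. There the designer chooses the switching rule and the directed weights. Here both are prescribed and all links are reciprocal, so the program must be written into the initial opinions. We borrow two ideas from [8]: running a computation at a shrinking scale, and making polynomial tests linear by storing monomials. A moving agent among stationary ones also appears in [7].

***Contributions.*** We use the setting of the experiments in [1]: a static undirected network, a common bound $\varepsilon$, and self-weight $1/2$. Conditioning on a set of zero belief is handled as in Definition 1.

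**(1)** With five agents, three of them leaders, and a fixed large frame, consensus from rational initial opinions is undecidable for every rational $\varepsilon\in(0,4/5]$. The time to consensus has no computable bound (Theorem 3 and Corollary 1). This is our main result.

**(2)** With rational p.m.f. opinions and rational $\varepsilon$, consensus is decidable and its time has a computable bound (Theorem 1).

**(3)** When no link is pruned, general DST opinions converge. For a fixed frame, a fixed accuracy, and a fixed lower bound on the nonzero initial masses, they settle in $2^{O(N^2)}$ steps. A path of leaders on a four-element frame needs $2^{\Omega(N^2)}$ steps (Theorem 2).

Noncomputable delays therefore require both non-probabilistic opinions and bounded confidence.

***Organization of Paper.*** Section II collects background and Section III specifies the model. Section IV proves the results, beginning with the two computable cases. Section V discusses their scope.

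## II. Preliminaries

For a real vector $x$, $|x|$ denotes its $\ell_1$-norm.

***Relevant Notions from DS Theory.*** Let $\Theta$ be a frame with $M$ elements. An *opinion* $m$ is a probability vector indexed by the nonempty subsets of $\Theta$. Its *focal elements* are the sets of positive mass. Its belief and plausibility are
$$\mathrm{Bl}(A)=\sum_{B\subseteq A}m(B),\qquad \mathrm{Pl}(A)=\sum_{B\cap A\ne\emptyset}m(B).$$
We write $\delta_A$ for the unit mass on $A$, and omit braces around singletons.

**Definition 1 (Conditionals).** If $\mathrm{Bl}(A)>0$, the Fagin–Halpern conditional is
$$\mathrm{Bl}(B|A)=\frac{\mathrm{Bl}(A\cap B)}{\mathrm{Bl}(A\cap B)+\mathrm{Pl}(A\setminus B)}.$$
It is the belief function of an opinion $m(\cdot|A)$ [9], [10]. If $\mathrm{Bl}(A)=0$, we set $m(\cdot|A)=\delta_A$.

For singletons, the last convention is the one used in [1, Prop. 1]. Section V shows that undecidability does not depend on it. For two opinions, put
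$$U(m,m')=\sum_A m(A)\,m'(\cdot|A).$$

**Lemma 1.** *The opinion $U(m,m')$ arises from $m$ by moving mass from sets to their subsets. For $C\subsetneq A$, the fraction of the mass of $A$ that moves into subsets of $C$ is at least $\mathrm{Bl}'(C)$, and is zero if $\mathrm{Bl}'(C)=0$.*

*Proof.* We have $\mathrm{Bl}'(A|A)=1$, and the fraction in question is $\mathrm{Bl}'(C|A)$. If $\mathrm{Bl}'(A)>0$, it equals $\mathrm{Bl}'(C)$ divided by a number in $[\mathrm{Bl}'(A),1]$. Otherwise it and $\mathrm{Bl}'(C)$ both vanish. ∎

**Definition 2 (Distance [11]).** The distance between opinions is $\|m-m'\|$, where the norm comes from
$$2\langle\delta_A,\delta_B\rangle=|A\cap B|/|A\cup B|.$$

This form is positive definite [12]. Since $\|\delta_A-\delta_B\|\le1$, moving a total mass $t$ displaces an opinion by at most $t$. In particular, all distances are at most $1$.

***Relevant Notions from Computability Theory.*** Conway [13] gave a finite list of positive fractions for which the following problem is undecidable. Given a positive integer $w$, repeatedly multiply it by the first fraction in the list that yields an integer. Does one reach a number to which no fraction applies? If so, we say that $w$ *halts*.

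Let $p$ be the product of the reduced denominators. The applicable fraction depends only on which denominators divide the current number, hence only on its residue $\rho$ modulo $p$. Call this fraction $a_\rho$, and call $\rho$ *terminal* if there is none. Multiplying all the fractions by a large prime not dividing $p$ affects none of the divisibility tests. We may therefore assume that every $a_\rho\ge p+1$.

***Relevant Notions from Quadratic Forms.*** By the Hasse–Minkowski theorem, a positive definite rational quadratic form in four variables takes every positive rational value at a rational point [14, Ch. IV, §3]. Projection from such a point shows that rational points are dense in the corresponding level set.

## III. DST Model of Opinion Dynamics

### A. Bounded Confidence

There are $N$ agents on a fixed undirected graph without loops. Agent $i$ holds the opinion $m_i(k)$ at time $k$, with belief function $\mathrm{Bl}_i(\cdot)_k$. An edge $ij$ is *active* if $\|m_i(k)-m_j(k)\|\le\varepsilon$. Let $\mathcal N_i(k)$ be the set of agents joined to $i$ by active edges. When $\varepsilon=1$, no edge is ever pruned.

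### B. Opinion Updating and Consensus

**Definition 3 (CUE Updating [1]).** An agent with no active edge keeps its opinion. Otherwise,
$$m_i(k+1)=\frac12m_i(k)+\frac1{2|\mathcal N_i(k)|}\sum_{j\in\mathcal N_i(k)}
\begin{cases}U(m_i(k),m_j(k)),&i\text{ a leader},\\ U(m_j(k),m_j(k)),&i\text{ a follower}.\end{cases}$$

These are the cautious and receptive strategies, respectively. The definition and Lemma 1 give four properties.

- **(P1)** A mass is at worst halved in one step, so focal elements remain focal.
- **(P2)** A leader's beliefs never decrease, and its focal elements are subsets of its initial ones.
- **(P3)** A follower's new belief in a set is at least half its old belief plus half the average belief of its active neighbors.
- **(P4)** Every new focal element of an agent contains a focal element of an active neighbor.

**Definition 4 (Consensus, Settling Time).** The agents reach *consensus* if their opinions converge to a common limit. For a convergent trajectory, the *settling time* $\tau(\eta)$ is the first time from which every agent remains within $\eta$ of its own limit.

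## IV. Predictability of Opinion Dynamics with Opinion Leaders

### A. Probabilistic Agent Opinions

If all focal elements are singletons, then $U(m,m')=m$. Leaders are constant and followers average.

**Theorem 1.** *Given an undirected graph, a set of leaders, rational p.m.f. opinions, and a rational $\varepsilon>0$, it is decidable whether consensus is reached. If it is, an upper bound on $\tau(\eta)$ is computable for every rational $\eta>0$.*

*Proof.* If two leaders differ, there is no consensus. Otherwise, translate the opinions so that all leaders, if there are any, sit at $0$.

We first show that the set of active edges is eventually constant. Put $d_i=|\mathcal N_i(k)|$ and $\Delta_i=m_i(k+1)-m_i(k)$. A follower satisfies $\sum_{j\in\mathcal N_i}(m_j-m_i)=2d_i\Delta_i$, and a leader has $m_i=\Delta_i=0$. The standard truncated energy [15], [4],
$$E_k=\sum_{\text{edges }ij}\min\{\|m_i(k)-m_j(k)\|^2,\varepsilon^2\},$$
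therefore satisfies
$$E_{k+1}-E_k\le\sum_{\text{active }ij}\|\Delta_i-\Delta_j\|^2-4\sum_i d_i\|\Delta_i\|^2\le-2\sum_i d_i\|\Delta_i\|^2.$$
Hence every $\Delta_i\to0$, and
$$\sum_{\text{active }ij}\|m_i-m_j\|^2=-2\sum_i d_i\langle m_i,\Delta_i\rangle\to0.$$
Eventually all active edges are shorter than $\varepsilon/2$ and all steps are shorter than $\varepsilon/4$. No edge is lost after that, so the active set stabilizes.

Next, one can test whether the current active set is final. If it is frozen, the followers evolve by a rational matrix that is similar to a symmetric matrix with spectrum in $[0,1]$. For each edge, the value of $\|m_i-m_j\|^2-\varepsilon^2$ after $t\ge1$ further steps is then a finite sum $\sum_\lambda c_\lambda\lambda^t$. The distinct $\lambda\in(0,1]$ and the $c_\lambda$ are computable real algebraic numbers. Such a sum is either identically zero or has the sign of its leading term beyond a computable time. Finitely many evaluations thus decide whether any edge ever changes status.

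Simulate the system until this test declares the active set final. The spectral expansion then gives the limits and a bound on $\tau(\eta)$. ∎

### B. General DST Agent Opinions Without Pruning

For p.m.f.s and $\varepsilon=1$, the usual hitting and mixing bounds for lazy random walks [16] give $\tau(\eta)=O(N^3\log(2/\eta))$. General opinions can be much slower.

**Theorem 2.** *Let $\varepsilon=1$.*

**(i)** *If all nonzero initial masses are at least $\mu$, then all opinions converge. Moreover, $\tau(\eta)\le2^{cN^2}\log(2/\eta)$ for $0<\eta<1$, where $c$ depends only on $M$ and $\mu$.*

**(ii)** *For $M=4$, there is a path of $N$ leaders, with all nonzero initial masses equal to $1/3$, for which $\tau(1/10)=2^{\Omega(N^2)}$.*

*Proof.* **(i)** We may assume that the graph is connected and $N\ge2$. Call a sequence *small* if it is bounded by $Le^{-k/L}$ for some $L=2^{O(N^2)}$. Sums, tail sums, and convolutions of small sequences are small.

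*Step 1: Spread of belief.* Put $\beta=\mu(\mu2^{-N}/N)^N$. We claim that
$$\mathrm{Bl}_i(B)_k>0\text{ for some }k\quad\Longrightarrow\quad \mathrm{Bl}_i(B)_N\ge\beta.\tag{1}$$

Call an agent *$C$-open* if it is a follower or has an initial focal element containing $C$. Say that $C$ *reaches* $i$ if a path of $C$-open agents joins $i$ to an agent for which $C$ is initially focal. By (P2), (P4), and induction on time, every focal element of $i$ contains a set that reaches $i$.

Let $i$ be $C$-open, let $j$ be $i$ or a neighbor of $i$, and let $k<N$. Then
$$\mathrm{Bl}_i(C)_{k+1}\ge(\mu2^{-N}/N)\,\mathrm{Bl}_j(C)_k.$$
For $j=i$ this follows from (P1), and for a follower from (P3). For a leader, apply Lemma 1 to an initial focal element containing $C$, whose mass is still at least $\mu2^{-k}$. Following a simple path and then waiting until time $N$ proves (1).

*Step 2: Leaders.* Let $i$ be a leader. Call a set $A$ that is ever focal for $i$ *transient* if some neighbor $j$ ever has positive belief in a set $C\subsetneq A$. Only mass on transient sets can move.

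For such $A$ and $C$, agent $i$ also acquires positive belief in $C$. By (1) and (P2), $\mathrm{Bl}_i(C)_k\ge\beta$ for $k\ge N$. It follows that $\mathrm{Bl}_j(C)_k\ge\beta/(2N)$ for $k\ge N$: use (1) together with (P2) if $j$ is a leader, or with (P3) if it is a follower.

Each step after time $N$ thus moves at least a fraction $\beta/(4N^2)$ of the mass of $A$ to smaller sets. Hence $\sum_{A\text{ transient}}|A|\,m_i(A)$ contracts by the factor $1-\beta/(4MN^2)$. The leader converges, and both its transient mass and its distance to its limit are small.

*Step 3: Followers.* Let $K$ be a connected component of the follower subgraph, and let $\partial K$ be the set of adjacent leaders. By (P3), positive belief held in $K\cup\partial K$ spreads to all of $K$. Call $A$ *unstable* if an agent of $K\cup\partial K$ ever has positive belief in a proper subset of $A$. Put $\Psi(m)=\sum_{A\text{ unstable}}|A|\,m(A)$. For $j\in K\cup\partial K$, Lemma 1 gives
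$$\Psi(U(m_j,m_j))\le\Psi(m_j),\qquad \|U(m_j,m_j)-m_j\|\le\Psi(m_j).\tag{2}$$
Let $W$ be the lazy random walk matrix of the graph, restricted to $K$.

Suppose $\partial K\ne\emptyset$. The row sums of $W^N$ are at most $1-(2N)^{-N}$, so $W^k$ is small. Unstable focal elements of a leader in $\partial K$ are transient, so its $\Psi$ is small. The vector $\psi=(\Psi(m_i))_{i\in K}$ satisfies $\psi(k+1)\le W\psi(k)$ up to a small term, and is therefore small.

Suppose $\partial K=\emptyset$. By (1) and (P3), a belief that is ever positive is at least $\beta$ for all agents at all times $k\ge N$. By Lemma 1, $\max_i\Psi(m_i)$ then contracts by the factor $1-\beta/(2M)$. Also, all entries of the stochastic matrix $W^N$ are at least $(2N)^{-N}$, so $W^k$ differs from its limit by a small sequence.

In both cases, (2) shows that the followers' opinions obey
$$\mathbf m(k+1)=W\mathbf m(k)+\mathbf c+\mathbf e(k).$$
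Here $\mathbf e$ is small, and the constant $\mathbf c$ comes from the leaders' limits and vanishes if $\partial K=\emptyset$. Solving this recursion shows that $\mathbf m$ converges with small error. Thus $\tau(\eta)\le\lceil L\ln(L/\eta)\rceil$ for some $L=2^{O(N^2)}$.

**(ii)** Let $\Theta=\{a,b,c,d\}$ and abbreviate $\{a,b\}$ to $ab$, and so on. On the path $1,\dots,N$, every leader puts mass $1/3$ on each of $b$ and $cd$. The last third is on $a$ for agent $1$, on $ac$ for agent $N$, and on $ab$ for the others.

Mass can move only from $ab$ to $a$ or $b$, and from $ac$ to $a$. All agents have $\mathrm{Bl}(b)\ge1/3$ and $\mathrm{Pl}(c)\ge1/3$ at all times. Hence the mass on $ab$ is at most $\frac13(5/6)^k$. Writing $s_j$ for the mass of agent $j$ on $a$, both $m_j(a|ab)$ and $m_j(a|ac)$ are at most $3s_j$. Consequently, for $1<j<N$,
$$s_j(k+1)\le s_j(k)+(5/6)^k\max\{s_{j-1}(k),s_{j+1}(k)\},$$
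and $s_N(k+1)\le s_N(k)+s_{N-1}(k)$. In particular, $s_j(k)=0$ for $k<j-1$.

Put $\bar s_i=\sup\{s_j(k):i\le j<N,\ k\ge0\}$. Then $s_N(k)\le k\bar s_{N-1}$, and for $2\le i<N$,
$$\bar s_i\le\bar s_{i-1}\sum_{k\ge i-2}(k+1)(5/6)^k=O(0.9^i)\,\bar s_{i-1}.$$
Thus $\bar s_{N-1}=2^{-\Omega(N^2)}$, and $s_N\le1/6$ for $2^{\Omega(N^2)}$ steps.

On the other hand, $s_{N-1}$ becomes positive and never decreases, so $s_N\to1/3$ by Lemma 1. The distance of agent $N$ from its limit is $(1/3-s_N)/\sqrt2$, which exceeds $1/10$ while $s_N\le1/6$. ∎

### C. General DST Agent Opinions with Bounded Confidence

Consider the star with center $0$ and leaves $1,2,3,4$. Agents $0,1,2$ are leaders and agents $3,4$ are followers.

The center will store an integer vector in the logarithms of some decaying masses. It always hears agent $3$. Whether it also hears agent $1$, agent $2$, or neither determines how the vector changes. It first hears agent $4$ when the computation halts, and that contact leads to consensus.

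#### 1) A walk with three moves

For $n=(n_1,n_2,n_3)\in\mathbb Z^3$, put $h=n_2-pn_3$ and $d=n_1-pn_3$. Define $\sigma(n)\in\{1,2,3,4\}$ as follows.

- **(R1)** Suppose $1\le h\le p$ and $h+d\notin\{1,\dots,p-1\}$. Put $\rho=p-h$. If $\rho$ is terminal, then $\sigma=4$. Otherwise $\sigma=3$ if $n_1=a_\rho(pn_3+\rho)$, and $\sigma=1$ if not.
- **(R2)** If $h=0$ and $d\notin\{0,\dots,p-1\}$, then $\sigma=3$.
- **(R3)** In all other cases, $\sigma=2$.

The *walk* stops if $\sigma(n)=4$ and otherwise adds one to coordinate $\sigma(n)$. Encode a positive integer $w=pq+\rho$, with $0\le\rho<p$, as
$$\nu(w)=(w,\ pq+p-\rho,\ q).$$

**Lemma 2.** *The walk from $\nu(w)$ stops if and only if $w$ halts.*

*Proof.* At $\nu(w)$ we have $h=p-\rho$ and $h+d=p$, so (R1) applies. If $\rho$ is terminal, the walk stops.

Otherwise (R1) raises $n_1$ to $w'=a_\rho w\ge w+p$ and then raises $n_3$ once. Now $h\le0$ and $d\ge0$. Rule (R3) raises $h$ to $0$. If $d\ge p$, rule (R2) lowers both $h$ and $d$ by $p$. This repeats until $h=0$ and $d=w'\bmod p$. Finally, (R3) raises $h$ until $h+d=p$. The walk has reached $\nu(w')$ without stopping on the way. ∎

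#### 2) Linear tests

The value $\sigma(n)$ depends only on which members of a finite list $\ell_1,\dots,\ell_t$ of affine functions with integer coefficients vanish at $n$. Enumerate the functions $\sum_i e_i\ell_i$, with $e\in\{0,1,2\}^t$, as $L_1,\dots,L_R$. For a rational $b>1$, put
$$X(n)=\big(b^{L_1(n)},\dots,b^{L_R(n)}\big).$$
The next lemma merges several tests into one sign, in the spirit of [17].

**Lemma 3.** *For every rational $b>1$ there are rational linear forms $f_j(x)=\sum_r c_{jr}x_r$, $j\in\{1,2,4\}$, such that for all $n\in\mathbb Z^3$,*
$$f_j(X(n))\ge|X(n)|\ \text{ if }\sigma(n)=j,\qquad f_j(X(n))\le-|X(n)|\ \text{ otherwise}.$$

*Proof.* Put
$$z_i=2^{t+1}\big(b^{\ell_i(n)}-1\big)^2/(1-1/b)^2.$$
Then $z_i=0$ if $\ell_i(n)=0$, and $z_i\ge2^{t+1}\max\{1,b^{\ell_i(n)}\}^2$ otherwise.

Let $I(n)=\{i:\ell_i(n)\ne0\}$. Choose signs $\chi_j(I)=\pm1$, for $I\subseteq\{1,\dots,t\}$, so that $\chi_j(I(n))=1$ exactly when $\sigma(n)=j$. Expanding
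$$2R\sum_I\chi_j(I)\prod_{i\in I}z_i$$
gives a rational linear form in $X(n)$, which we take as $f_j$.

Only subsets of $I(n)$ contribute to the sum. Let $\Pi=\prod_{i\in I(n)}z_i$. The proper subsets of $I(n)$ together contribute at most $\Pi/2$ in absolute value, so $\chi_j(I(n))f_j(X(n))\ge R\Pi$. Each coordinate of $X(n)$ is at most $\Pi$, which proves the claim. ∎

#### 3) The opinions

The frame consists of the symbols $\star,\circ,\flat,\sharp,\natural,\diamond$, together with $g_0,\dots,g_5$ and $\theta_0,\dots,\theta_R$. The symbol $\diamond$ is reserved for a final rescaling. Until then, $\varepsilon=4/5$. Define
$$S=\{\star,\circ\},\qquad G_i=\{\star,g_i\}\quad(0\le i\le5),\qquad A_r=\{\star,\circ,\theta_r\}\quad(1\le r\le R),$$
$$B_r=\{\star,\flat,\theta_r\},\qquad C_r=\{\star,\sharp,\natural,\theta_r\}\quad(0\le r\le R).$$

The only proper inclusions among these sets are $S\subset A_r$. Let $m$ be supported on them, with $m(S)>0$. By Lemma 1, conditioning $m$ on $S$, $G_i$, $B_r$, or $C_r$ returns the unit mass on that set. Moreover,
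$$m(\cdot|A_r)=\kappa_r(m)\delta_{A_r}+(1-\kappa_r(m))\delta_S,\qquad \kappa_r(m)=\frac{\mathrm{Pl}(\theta_r)}{m(S)+\mathrm{Pl}(\theta_r)}.\tag{3}$$

Let $D_{jr}$ be the coefficient of $n_j$ in $L_r$. We want move $j$ of the walk to multiply the center's mass on $A_r$ by $\lambda_{jr}=\frac34b^{D_{jr}}$. Accordingly, set
$$\kappa_{0r}=2\lambda_{3r}-1,\qquad \kappa_{jr}=4\lambda_{jr}-2-\kappa_{0r}\quad(j=1,2).\tag{4}$$
These numbers tend to $1/2$ as $b\to1$.

Put $\gamma=10^{-3}/(2R+4)$. For $j\in\{0,1,2,4\}$, consider opinions of the form
$$\bar m_j=\zeta_j\delta_\star+\sum_{i=0}^5\pi_{ji}\delta_{G_i}+\gamma\Big(2\delta_S+\sum_{r=0}^R(u_{jr}\delta_{B_r}+v_{jr}\delta_{C_r})\Big),$$
where
$$\sum_{r=0}^Ru_{jr}=\sum_{r=0}^Rv_{jr}=R+1,\qquad \zeta_j+\sum_{i=0}^5\pi_{ji}=0.999.\tag{5}$$
With a parameter $\zeta\in(0,10^{-3}]$, prescribe the following values.

| $j$ | $\zeta_j$ | $\pi_{j0}$ | $\pi_{j1},\dots,\pi_{j5}$ |
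|---|---|---|---|
| $0$ | $0$ | $0.998$ | $0.0002$ each |
| $1,2$ | $0$ | $\zeta$ | to be chosen |
| $4$ | $\zeta$ | $0$ | to be chosen |

**Lemma 4.** *One can choose $b>1$, $\zeta$, and the remaining coefficients to be positive rationals such that:*

**(a)** $\kappa_r(\bar m_j)=\kappa_{jr}\in(0,0.55)$ *for $j\in\{0,1,2\}$ and $1\le r\le R$;*

**(b)** $2\langle\delta_{A_r}-\delta_S,\ \bar m_j-\bar m_0\rangle=\zeta c_{jr}$ *for $j\in\{1,2,4\}$ and $1\le r\le R$;*

**(c)** $\|\bar m_j-\bar m_0\|=4/5$ *for $j\in\{1,2,4\}$.*

*Proof.* By (3), the equality in (a) reads
$$u_{jr}+v_{jr}=2\kappa_{jr}/(1-\kappa_{jr}).\tag{6}$$
For $r\ge1$ we also impose $u_{0r}=v_{0r}$ and $u_{4r}+v_{4r}=2$.

The values of $2\langle\delta_{A_r}-\delta_S,\delta_E\rangle$ are as follows, where $r'\ne r$.

| $E$ | $\star$ | $G_i$ | $B_{r'}$ | $B_r$ | $C_{r'}$ | $C_r$ |
|---|---|---|---|---|---|---|
| value | $-1/6$ | $-1/12$ | $-1/20$ | $1/4$ | $-1/30$ | $1/5$ |

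All four opinions give the same mass to $S$. By (5), condition (b) therefore becomes
$$\frac\gamma{30}\big[9(u_{jr}-u_{0r})+7(v_{jr}-v_{0r})\big]-\frac{\zeta_j}{12}=\zeta c_{jr}.\tag{7}$$

The forms $u+v$ and $9u+7v$ are independent. These equations thus determine $u_{jr},v_{jr}$ for $r\ge1$, and (5) determines them for $r=0$. With $\zeta=0$, all the solutions tend to $1$ as $b\to1$. Fix a rational $b>1$ for which they are positive and all $\kappa_{jr}\in(0,0.55)$. This fixes the $c_{jr}$. Then take a rational $\zeta>0$ small enough to preserve positivity. Now (a) and (b) hold for every choice of the remaining $\pi_{ji}$ that satisfies (5).

For (c), the vector $(\pi_{j1},\dots,\pi_{j5})$ ranges over a four-dimensional simplex. By symmetry in $g_1,\dots,g_5$, on this simplex
$$\|\bar m_j-\bar m_0\|^2=\frac13\sum_{i=1}^5\pi_{ji}^2+\text{a rational constant}.$$
At a vertex, the distance is within $0.004$ of $\sqrt{2/3}$ and so exceeds $4/5$. At the barycenter, it is within $0.004$ of $\sqrt{2/5}$ and so is below $4/5$. Condition (c) thus defines a sphere about the barycenter, with positive rational squared radius, that meets the interior of the simplex. Its rational points are dense by Section II, so one of them lies in the interior. ∎

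#### 4) Simulation

Write $\xi(x)=\sum_{r=1}^Rx_r(\delta_{A_r}-\delta_S)$, so that $\|\xi(x)\|\le|x|$. For a small rational $\omega>0$, take the initial opinions
$$m_0(0)=\bar m_0+\xi\!\left(\omega\,\frac{X(\nu(w))}{|X(\nu(w))|}\right),\qquad m_3(0)=\bar m_0,\qquad m_j(0)=\bar m_j\quad(j=1,2,4).\tag{8}$$
Let $n(k)$ be the walk from $\nu(w)$, and let $k_0\le\infty$ be the first time at which $\sigma(n(k))=4$.

**Lemma 5.** *There is an $\omega$, independent of $w$, such that $\mathcal N_0(k)=\{3\}\cup\{\sigma(n(k))\}$ for every finite $k\le k_0$. At these times, agents $1,2,4$ hold their initial opinions, and agents $0,3$ are within $\omega(4/5)^k$ of $\bar m_0$.*

*Proof.* By (3) and Lemma 4(a), there is a constant $\Lambda$ such that all sufficiently small $x\ge0$ satisfy
$$\kappa_r(\bar m_0+\xi(x))\le3/5,\qquad |\kappa_r(\bar m_0+\xi(x))-\kappa_{0r}|\le\Lambda|x|.$$
Take $\omega<\min\{\gamma,\zeta/2\}$ so that this holds whenever $|x|\le\omega$. One further condition on $\omega$ is imposed below.

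Suppose the claim holds at all times before $k\le k_0$. Agent $4$ has then been isolated, and the only transfers of mass have been from the sets $A_r$ to $S$. So agents $1,2,4$ have not moved. Up to time $k$ we can write $m_0=\bar m_0+\xi(x)$ and $m_3=\bar m_0+\xi(y)$, where one step acts by
$$x_r\mapsto\frac{x_r}2\Big(1+\frac1{|\mathcal N_0|}\sum_{j\in\mathcal N_0}\kappa_r(m_j)\Big),\qquad y_r\mapsto\frac{y_r+\kappa_r(m_0)x_r}2.\tag{9}$$
All the $\kappa_r$ here are at most $3/5$. Hence $x(l)$ is positive and $|x(l)|,|y(l)|\le\omega(4/5)^l$ for $l\le k$. In particular, the edge to agent $3$ is active at time $k$.

If $\kappa_r(m_3)$ were exactly $\kappa_{0r}$, then by (4) the factor multiplying $x_r$ at time $l<k$ would be $\lambda_{\sigma(n(l)),r}$. The true factor differs from this by at most $\Lambda|y(l)|/2$. Both factors are at least $1/2$, so their logarithms differ by at most $\Lambda\omega(4/5)^l$. Summing over $l$ gives
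$$x_r(k)=\frac{\omega\,(3/4)^k}{|X(\nu(w))|}\,X_r(n(k))\,e^{\phi_{rk}},\qquad|\phi_{rk}|\le5\Lambda\omega.$$

This error bound is uniform in $k$ and $w$. Take $\omega$ small in terms of $\Lambda$ and $\max|c_{jr}|$ only. Lemma 3 then gives $f_j(x(k))\ge|x(k)|/2$ if $\sigma(n(k))=j$, and $f_j(x(k))\le-|x(k)|/2$ otherwise.

By Lemma 4(b) and (c), for $j\in\{1,2,4\}$,
$$\|m_0(k)-\bar m_j\|^2-\varepsilon^2=-\zeta f_j(x(k))+\|\xi(x(k))\|^2.$$
The last term is at most $|x(k)|^2<\zeta|x(k)|/2$. The edge to $j$ is therefore active exactly when $\sigma(n(k))=j$. ∎

#### 5) Consensus formation

**Lemma 6.** *If $k_0<\infty$, all five opinions converge to $\delta_\star$.*

*Proof.* Let $s_i$ be the mass of agent $i$ on $\star$. At time $k_0$, the center hears agents $3$ and $4$. Agent $4$ has positive mass on $\star$ and $\mathrm{Pl}(g_0)=0$, so $\bar m_4(\cdot|G_0)=\delta_\star$. By (P2), $s_0\ge0.998/4>1/10$ at all later times.

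We show that all four edges are active from time $k_0+1$ on. By (P4), every focal element always contains $\star$. Mass on $G_i$ can therefore move only to $\star$. Hence each agent keeps mass at least $0.999$ on the family $\mathcal G=\{\{\star\},G_0,\dots,G_5\}$, and the center keeps mass at least $0.998$ on $G_0$ and $\star$ together. The center is thus within $0.002$ of
$$\tilde m=(1-s_0)\delta_{G_0}+s_0\delta_\star.$$

The squared distance from $\tilde m$ to $\delta_{G_0}$ or $\delta_\star$ is at most $1/2$. For $i\ge1$ and $1/10\le s_0\le1$,
$$\|\tilde m-\delta_{G_i}\|^2=\tfrac23(1-s_0)+\tfrac12s_0^2\le0.605.$$
By convexity of the norm, the distance from the center to any other agent is at most
$$\sqrt{0.605}+0.003<4/5.\tag{10}$$

With all edges active, Lemma 1 shows that $1-s_1$ and $1-s_2$ are multiplied at each step by at most $1-s_0/2\le0.95$. Likewise, $1-s_0$ is multiplied by at most $1-s_1/8$. So the three leaders converge to $\delta_\star$, and by (P3) the followers do too. ∎

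**Theorem 3.** *There is a finite frame on which the following holds for every rational $\varepsilon\in(0,4/5]$. On the five-agent star above, there are fixed rational initial opinions for the leaves, and a rational initial opinion for the center computable from $w$, such that:*

**(i)** *all initial focal elements have at most four members;*

**(ii)** *all five opinions converge, for every $w$;*

**(iii)** *consensus is reached if and only if $w$ halts, and in that case $\tau(\varepsilon/4)>k_0$, the stopping time of the walk from $\nu(w)$.*

*Proof.* First let $\varepsilon=4/5$ and use (8). Claim (i) holds by construction.

If $w$ does not halt, then $k_0=\infty$ by Lemma 2. By Lemma 5, agents $0$ and $3$ converge to $\bar m_0$, while the others remain at distance $\varepsilon$ from it.

If $w$ halts, Lemmas 2 and 6 give consensus. At time $k_0$, agents $0$ and $4$ are at distance at least $\varepsilon-\omega>\varepsilon/2$. One of them is therefore farther than $\varepsilon/4$ from the common limit.

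For smaller $\varepsilon$, replace every initial opinion $m$ by
$$\tfrac{5\varepsilon}4\,m+\big(1-\tfrac{5\varepsilon}4\big)\delta_\diamond.$$
Conditionals on sets avoiding $\diamond$ are unchanged, because their numerators and denominators are scaled equally. This affine map therefore commutes with $U$. It also multiplies all distances by $5\varepsilon/4$. So it carries the trajectory with bound $4/5$ to the trajectory with bound $\varepsilon$. ∎

**Corollary 1.** *For the frame and star of Theorem 3 and any fixed rational $\varepsilon\in(0,4/5]$, it is undecidable whether given rational initial opinions lead to consensus. No computable function of the input length bounds $\tau(\varepsilon/4)$ on the inputs that do.*

*Proof.* A test for consensus would decide whether $w$ halts. So would a computable time bound, since one could run the walk for that many steps. ∎

## V. Discussion

***Consequences for Consensus Criteria.*** In [1], consensus with two leaders is characterized through equality of their initial opinions in the p.m.f. case, and of their limits in the Dirichlet case. In our examples, too, consensus holds exactly when the leaders' limits agree. However, no algorithm can determine this from the initial data. Any checkable condition for general DST opinions that allows three leaders must therefore fail to be necessary or fail to be sufficient.

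Equations (6) and (7) show what makes this possible. Conditioning depends on $u+v$, while the distance test depends on $9u+7v$. When a leader is heard, and what effect it has, can thus be programmed independently.

***Conditioning on Zero Belief.*** One could instead read the cautious update in [1] as discarding the sets in which a neighbor has zero belief and renormalizing that neighbor's weights. Theorem 3 with $\varepsilon=4/5$ remains true under this reading.

Indeed, every set conditioned on up to time $k_0$ has positive belief. The same holds from time $k_0+2$ on, when all agents have mass on $\star$. The two readings differ only in the center's update at time $k_0+1$. Its mass on $G_0$ then exceeds $1/2$, so renormalization at most doubles the weights. By (P1) we still have $s_0>1/10$ afterwards, and the error term $0.003$ in (10) becomes at most $0.006$. The rest of the proof is unchanged.

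***Limitations.*** The frame in Theorem 3 is fixed but very large. The simulation relies on the exact equalities in Lemma 4(c), so it says nothing about randomly drawn opinions. Theorem 2 bounds the settling time without pruning, but does not decide whether the limits are exactly equal.

## VI. Conclusion

The consensus criteria of [1] have no complete algorithmic extension to general DST opinions with three leaders, and the time to consensus has no computable bound. This holds on an undirected five-agent network with a common bound of confidence. Computable time bounds return if the opinions are probabilistic or if pruning is removed. Whether consensus is decidable with at most two leaders, with Dirichlet opinions, or on small frames remains open.
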